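# Orbital Markov Chains Beyond the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

An orbital Markov chain follows each step of a given chain with a uniformly random symmetry of the model. We ask whether the few symmetries of a lattice can overcome the slow mixing caused by a phase transition, and study this for independent sets at large fugacity $\lambda$. On the $k\times k$ grid the answer depends on the parity of $k$. For even $k$ the orbital insert/delete chain mixes from every initial state in $(\lambda k)^{O(1)}$ steps. For odd $k$ it needs $\lambda^{\Omega(k)}$ steps, as the ordinary chain does for all $k$. A second argument, which does not use planarity, shows that on even tori of every dimension $d\ge2$ the logarithm of the mixing time falls below the surface order $k^{d-1}$ by a power of $k$. This power tends to one as $d$ grows.

## 1 Introduction

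Orbital Markov chains were introduced by Niepert [19] to exploit symmetry in probabilistic inference. His main example is the insert/delete chain for independent sets, which he tests on the $5\times5$ and $6\times6$ grids, among other graphs. His path coupling bound improves on the classical one when a local exchange of two vertices can often be undone by a global symmetry. A grid has only eight symmetries, so on large grids one expects little from this mechanism.

Symmetry might help in another way. At large fugacity a typical independent set resembles one of the two checkerboards, and the ordinary chain needs exponential time to pass between them. An automorphism that exchanges the checkerboards removes this bottleneck. That is not enough for rapid mixing, because the chain may start in an arbitrary patchwork of the two patterns, and a symmetry maps a patchwork to another patchwork. The question is whether any patchwork is a trap.

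We prove that on planar grids none is. The orbital chain is then rapidly mixing if the side length is even, and exponentially slow if it is odd, although the two groups are isomorphic. We also bound the depth of all traps on tori of arbitrary dimension. To our knowledge, these are the first worst-case bounds below surface order for symmetrized single-site dynamics of the hard-core model in the ordered regime of a lattice.

## 2 Background and Related Work

### 2.1 Orbital Markov Chains

Let $G$ have $n$ vertices, and let $\pi(X)\propto\lambda^{|X|}$ on its independent sets. The *insert/delete chain* resamples a uniformly chosen vertex from its conditional distribution. The *orbital chain* then applies a uniformly chosen element of $\mathsf{Aut}(G)$. We write $\tau(\varepsilon)$ for the total variation mixing time from the worst initial state. By *the dynamics* we mean the continuous-time chain that resamples each vertex at rate one.

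Let $\Pi_U$ be the orthogonal projection in $L^2(\pi)$ that resamples a vertex set $U$, and put $\mathcal E(f)=\sum_v\|f-\Pi_vf\|^2$. The orbit step is the projection onto invariant functions. It commutes with the insert/delete matrix, which is positive semidefinite. Hence, for $\lambda\ge1$, the usual spectral bound [16] gives

$$\operatorname{Var}f\le R\,\mathcal E(f)\ \text{ for all invariant } f\quad\Longrightarrow\quad \tau(\varepsilon)\le \big\lceil nR\,(n\ln(1+\lambda)+\ln\varepsilon^{-1})\big\rceil. \tag{1}$$

### 2.2 Independent Sets as Spin Configurations

Our graphs are bipartite, with classes called even and odd. A vertex has spin $+$ if it is even and occupied, or odd and vacant. Otherwise it has spin $-$. A *configuration* is a spin assignment that arises in this way. Automorphisms that exchange the classes also exchange the signs.

Configurations are closed under the pointwise operations $\wedge$ and $\vee$. The dynamics is monotone: copies run with common updates stay ordered. Conditional distributions therefore increase with the conditioning. We write $\pi^s_D$ for the distribution with all spins outside $D$ fixed to $s$.

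The four functions theorem [1] states that a nonnegative weight $m$ with $m(\sigma\wedge\sigma')m(\sigma\vee\sigma')\ge m(\sigma)m(\sigma')$ satisfies

$$m(\mathcal A\wedge\mathcal B)\,m(\mathcal A\vee\mathcal B)\ge m(\mathcal A)\,m(\mathcal B) \tag{2}$$

for all finite sets $\mathcal A,\mathcal B$. The weight $\pi$ meets the hypothesis with equality.

A *wall* is an edge whose ends have different spins. Both ends are then vacant, and the $-$ end is even. Two walls are adjacent if they lie in a common *plaquette* (unit square). For a set $\gamma$ of walls, $N(\gamma)$ is the vertex set of the plaquettes that contain a wall of $\gamma$. Every plaquette contains an even number of walls, so every wall component in a box or strip is an edge cut.

Distances are in the maximum norm, and $B(v,r)$ denotes a ball. A *cluster* is a connected component of equal spins. For a *$*$-cluster*, diagonal steps are also allowed.

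### 2.3 Symmetries and Low-Temperature Dynamics

The ordinary chain is known to mix slowly at large $\lambda$ on grids [2]. On even tori it needs time $\exp(\Omega(k^{d-1}/\log^2k))$ [3]. Contour expansions give efficient samplers of a different kind [15].

The closest dynamical results concern the Ising model. Marcelli and Martinelli [18] showed that on a square with free boundary, the spectral gap on flip-invariant functions is much larger than the full gap. Gheissari and Sinclair [14] proved fast convergence on tori from a random ground state. Flip-invariant functions on random regular graphs are treated in [13], and symmetrized mean-field dynamics in [23].

With plus boundary conditions in the plane, the quasi-polynomial bound of Lubetzky, Martinelli, Sly and Toninelli [17] was recently improved to a polynomial one by Ganguly and Gheissari [12], through an analysis of interfaces. There the boundary selects a phase. Here nothing does, and the model has no on-site spin flip. We do not use these results.

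Several of our tools are classical: Dobrushin's shift map [6, 11], interface weights and surgery [7], canonical paths on sets of small cutwidth [4], and weak Poincaré inequalities [21]. Posta [20] studied the diffusion of a solid-on-solid interface. The idea of destabilizing a pattern with its own translates is familiar from reaction-diffusion equations [5], and lattice operations on shifted configurations appear in Sheffield's work [22].

## 3 Mixing Time on Grids

**Example 3.1.** The two checkerboards of the $6\times6$ grid have 18 vertices each and form one orbit. Those of the $5\times5$ grid have 13 and 12 vertices, and each is fixed by all eight symmetries.

On large grids this difference decides the mixing time.

**Theorem 3.2.** *There are absolute constants $\lambda_0,k_0,C,c>0$ such that the following hold on the $k\times k$ grid for all $\lambda\ge\lambda_0$.*

*(a) If $k$ is even, the orbital chain has $\tau(\varepsilon)\le(\lambda k)^C\ln(2/\varepsilon)$.*

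*(b) If $k\ge k_0$ is odd, the orbital chain has $\tau(1/4)\ge\lambda^{ck}$. So does the ordinary chain for every $k\ge k_0$.*

The proof is in Appendix B, and its main part is (a). After a random symmetry, with probability at least one half, no $-$ cluster joins some pair of opposite sides. We freeze the $-$ clusters attached to one of these sides. The remaining dynamics then dominates a system on a tall strip that contains a single interface.

This comparison replaces an arbitrary initial state by one with polynomially bounded density, so only typical interfaces have to be understood. A typical interface can be translated a few columns at a time at polynomial cost. As it crosses the grid, it leaves the $+$ phase behind.

## 4 Mixing Time on Tori

In three dimensions both phases can connect all sides at once, and the argument above cannot start. Symmetry still gives a power saving in the exponent.

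**Theorem 4.1.** *Let $d\ge2$ and fix $\lambda\ge\lambda_0(d)$. On the torus $\mathbb Z_k^d$ with $k$ even and large, the orbital chain satisfies*

$$\tau(1/4)\le\exp\!\big(k^{\,d-1-c_d}(\ln k)^{O(1)}\big),\qquad c_d=\frac{(d-1)^2}{d^2+2d-1}.$$

For $d=3$ the exponent of $k$ falls from $2$ to $12/7$.

The proof is in Appendix C. It assigns to each configuration the region $S$ occupied by the $+$ phase. A deep trap cannot distinguish nearby regions. By (2), a trap that contains $S$ must then also contain $S\cap(S+z)$ and $S\cup(S+z)$ as $z$ moves away from zero. Repeated intersection shows that every deep trap contains a pure phase.

## 5 Discussion

The benefit of an orbital chain is not determined by the size of its group. On grids at large fugacity, what matters is whether the group exchanges the phases.

Our constants $\lambda_0$ and $C$ are very large, and the results say nothing near the critical fugacity. We do not know whether the orbital chain on even grids is rapidly mixing for every $\lambda$. We also do not expect the exponent in Theorem 4.1 to be sharp, and its analogue for boxes with $d\ge3$ remains open.

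## A Two Basic Estimates

**Lemma A.1.** *Let $\lambda\ge2$. Suppose that $U$ can be ordered so that at most $h\ge1$ edges of $G[U]$ leave any initial segment. Then $\|f-\Pi_Uf\|^2\le|U|^2\lambda^{O(h)}\mathcal E(f)$. This also holds conditionally on any configuration outside $U$.*

*Proof.* Conditioning only deletes blocked vertices. Given independent sets $X,Y$, let $Z_j$ agree with $Y$ on the first $j$ vertices and with $X$ on the rest, except that the ends of edges between the two parts are emptied. Define $Z_j'$ with $X$ and $Y$ interchanged.

Pass from $Z_j$ to $Z_{j+1}$ by deletions followed by insertions. An intermediate state $Z$, together with $Z_j'$, $j$ and $O(h)$ bits, determines $(X,Y)$. Moreover $\pi(X)\pi(Y)\le\lambda^{O(h)}\pi(Z)\pi(Z_j')$. The paths have length $O(h|U|)$ and all rates are at least $1/(1+\lambda)$. The canonical path bound [16] completes the proof. $\square$

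Put $\theta=\lambda^{-1/100}$, with $\lambda$ large. An *island* is a $*$-connected set of equal spins whose outside neighbors all have the opposite spin. Clusters and $*$-clusters are islands.

**Lemma A.2.** *Let $R$ be a rectangle with a side $\Sigma$ of $k\ge2$ vertices and with other dimension at most $k^3$. Condition on any configuration on $\Sigma$. For $0\le j<k$, a given vertex $v$ lies in an island that avoids $\Sigma$ and has diameter at least $j$ with probability at most $\theta^{j+1}$.*

*Proof.* Take $\Sigma$ to be the bottom row. Remove the island, and let $U$ be the complement of the component containing $\Sigma$. The edge boundary $\gamma$ of $U$ consists of walls whose ends in $U$ all have the same parity. It is connected, because $U$ is $*$-connected, its complement is connected, and a rectangle is unicoherent.

If $U$ meets every column, then $|\gamma|\ge k$. Otherwise each row and column meeting $U$ contains an edge of $\gamma$. In both cases $|\gamma|\ge j+1$, and there are at most $C^{|\gamma|}$ choices of $\gamma$ of a given size.

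Move every particle in $U$ down by one. This gives an independent set, since the ends of $\gamma$ were vacant. Let $T$ be the set of top vertices of the vertical runs of $U$. These are now vacant, and those that were already vacant have no occupied neighbor.

A vertex of $T$ can have been occupied only in the top row of $R$, and then its horizontal neighbors were vacant members of $T$. So at least a third of $T$ was vacant. Filling the larger parity class of these vertices adds at least $|T|/6$ particles. Given $\gamma$, the whole map is injective.

There are at most $2|T|$ vertical edges in $\gamma$. By parity, a plaquette containing a horizontal edge of $\gamma$ also contains a vertical one. Thus $|\gamma|\le10|T|$, and $\gamma$ occurs with probability at most $\lambda^{-|\gamma|/60}$. Now sum over $\gamma$. $\square$

**Corollary A.3.** *Let $D,D'$ be subsets of the strip $\{1,\dots,k\}\times\mathbb Z$ of height at most $k^3/2$, or subsets of the grid that miss a whole row. Let $j<k$.*

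*(a) Under $\pi_D^s$, the vertex $v$ lies in a $*$-cluster of sign $-s$ and diameter at least $j$ with probability at most $\theta^{j+1}$.*

*(b) If $D$ and $D'$ agree on $B(v,j)$, the marginals of $\pi_D^s$ and $\pi_{D'}^s$ at $v$ differ by at most $\theta^{j+1}$.*

*Proof.* Part (a) follows from Lemma A.2 and monotonicity. For (b), take $s=+$ and reveal the $-$ clusters that meet the outside of the ball, together with their neighbors. If $v$ is not revealed, its conditional law dominates its law under $\pi^+_{D\cap B(v,j)}$. If it is revealed to be $-$, the event in (a) occurs. So both marginals lie within $\theta^{j+1}$ below that of $\pi^+_{D\cap B(v,j)}$. $\square$

When $D'\subseteq D$, a monotone coupling bounds the total variation distance on any vertex set by the sum of the marginal differences.

For finite $D\subset\mathbb Z^d$ and $\lambda\ge\lambda_0(d)$, part (a) with the bound $e^{-j}$ is the classical Peierls estimate [6, 11]. Part (b) follows in the same way.

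## B Proof of Theorem 3.2

Put $t=\lceil1000\log_\lambda(\lambda k)\rceil$, so that $\theta^t\le(\lambda k)^{-10}$ and $t=O(\log k)$. We write *poly* for any quantity bounded by $\lambda^{O(t)}=(\lambda k)^{O(1)}$. All implied constants in this appendix are absolute. Lemma A.1 covers bounded $k$, so we assume that $k$ is large.

Sections B.1–B.3 do not depend on which class is called even. Their conclusions therefore also hold after rotating or reflecting the grid.

### B.1 Interface Weights

We work in the strip. Give the vertical edges of columns $1$ and $k$ weight $\lambda^{-3/8}$, and all other edges weight $\lambda^{-1/4}$. Let $m(\sigma)$ be the product of the weights of the walls of $\sigma$. The weights at each vertex multiply to $\lambda^{-1}$, so $m$ induces the hard-core conditional distributions. It satisfies (2), because wall indicators are linear in the spins. Let $Z^s(D)$ be the weight of the configurations equal to $s$ outside $D$.

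An *interface* is a finite connected set $\Gamma$ that is the wall set of a configuration $\sigma_\Gamma$ equal to $+$ far below and $-$ far above. Its *shape* is its class under vertical translations by even amounts.

Let $E_\Gamma$ be the event that $\sigma=\sigma_\Gamma$ on $N(\Gamma)$. Let $D^s$ be the set of vertices outside $N(\Gamma)$ at which $\sigma_\Gamma=s$. Given $E_\Gamma$, the spins in $D^+$ and $D^-$ are independent, with $+$ and $-$ boundary conditions respectively.

For finite $D$, order $D$ uniformly at random and let $D_v$ be the initial segment ending at $v$. Telescoping gives

$$\ln Z^s(D)=\sum_{v\in D}\varphi_v^s(D),\qquad \varphi_v^s(D)=-\mathbf E\ln\pi^s_{D_v}(\sigma_v=s).$$

By Corollary A.3, $0\le\varphi_v^s\le2\theta$, and altering $D$ outside $B(v,j)$ changes $\varphi_v^s$ by at most $2\theta^{j+1}$.

Set $u_v=\varphi_v^s(D^s\cap B(v,t))$ for $v\in D^s$, and $u_v=0$ on $N(\Gamma)$. Let $e=(0,1)$. Translation by $e$ exchanges the signs, so far from $\Gamma$ the average $(u_v+u_{v+e})/2$ is a number $\bar u_x$ that depends only on the column $x$ of $v$. Define

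$$\psi_v(\Gamma)=\tfrac12(u_v+u_{v+e})-\bar u_x,\qquad w(\Gamma)=m(\sigma_\Gamma)\exp\sum_v\psi_v(\Gamma).$$

The terms $\psi_v$ have the following properties.

1. $\psi_v$ depends only on $\sigma_\Gamma$ in $B(v,t+2)$.
2. $|\psi_v|\le C2^{-\operatorname{dist}(v,\Gamma)}$. If two configurations agree on $B(v,j)$, their values of $\psi_v$ differ by at most $C2^{-j}$.
3. Column sums of $\psi$ are invariant under even vertical translations, and under reflections in lines between two rows. At distance more than $t+2$ from the sides, they are invariant under all class-preserving translations.

There are at most $C^j$ shapes with $j$ walls, so the total weight $W$ of all shapes is finite.

Let $\Omega_{a,b}^{ss'}$ be the set of configurations equal to $s$ on rows $\le a$ and to $s'$ on rows $\ge b$. Let $Z_{a,b}^{ss'}$ be its weight. Fix $a=-k^2$ and $b\in\{k,k^2\}$, and let $\nu$ be $m$ normalized on $\Omega^{+-}_{a,b}$. The next lemma excludes the possibility that the interface sticks to a fixed row.

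**Lemma B.1.** *If $\Gamma$ lies between rows $a+3t$ and $b-3t$, then $\nu(E_\Gamma)\ge w(\Gamma)/(Ck^2W)$. Each configuration lies in $O(k^2)$ of the events $E_\Gamma$.*

*Proof.* On $E_\Gamma$ the set $\Gamma$ is a wall component that meets column 1. This gives the second claim.

Truncating every $\varphi_v^s$ at radius $t$ causes total error $O(1)$. Terms near rows $a$ and $b$ then do not depend on $\Gamma$. Thus

$$\ln m(E_\Gamma\cap\Omega^{+-}_{a,b})=\ln w(\Gamma)+c_{a,b}+O(1) \tag{3}$$

for a number $c_{a,b}$. Adding $2k$ rows at either end adds $2k\sum_x\bar u_x$ to $c_{a,b}$. Up to $O(1)$, it adds the same amount to $\ln Z^{++}$ and $\ln Z^{--}$.

Put $a'=a-2k$ and $b'=b+2k$. Let $E$ be the event that a $-$ path crosses the strip within rows $b,\dots,b+k$. Let $E'$ be the event that a $+$ path crosses it within rows $a-k,\dots,a$. By Corollary A.3 and planar duality, these have probability at least $1/2$ in $\Omega^{--}_{a,b'}$ and $\Omega^{++}_{a',b'}$ respectively. Two applications of (2) give

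$$\tfrac12Z^{+-}_{a,b}Z^{--}_{a,b'}\le Z^{--}_{a,b}\;m(\Omega^{+-}_{a,b'}\cap E),$$

$$\tfrac12m(\Omega^{+-}_{a,b'}\cap E)\,Z^{++}_{a',b'}\le Z^{++}_{a,b'}\;m(\Omega^{+-}_{a',b'}\cap E\cap E').$$

On $E\cap E'$ some wall component between the two paths is an interface. Indeed, no component crosses either path, and the signed number of walls on a route from one path to the other is one. By (3), the last weight is therefore $O(k^2)We^{c_{a',b'}}$. Combining the inequalities gives $Z^{+-}_{a,b}=O(k^2)We^{c_{a,b}}$. Now apply (3) again. $\square$

### B.2 Typical Interfaces

Let $n_x$ count the walls of $\Gamma$ within column $x$ or between columns $x$ and $x+1$. For an interval $J$, put $n(J)=\sum_{x\in J}n_x$. A column is *simple* if it has exactly one vertical wall. Otherwise it has at least three.

Cutting at simple columns divides $\Gamma$ into connected pieces. A self-avoiding dual path that turns at every step keeps the even vertices on one side, so such paths can serve as replacement pieces.

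Call $\Gamma$ *$h$-tame* if $n(J)\le\frac52|J|+h$ for all intervals $J$. Then any $2h+1$ consecutive columns include a simple one. By property 2, the columns of $J$ contribute at most

$$C\sum_xn_x2^{-\operatorname{dist}(x,J)/2} \tag{4}$$

to $\sum_v|\psi_v|$.

**Surgery rule.** Cut an $O(t)$-tame interface at $O(1)$ simple columns. Replace some pieces having $O(t)$ walls by others of that size. Reassemble the rest into an interface by translations and reflections in horizontal lines. The result is $O(t)$-tame, and $w$ changes by at most a poly factor.

To see this, note that properties 1 and 3 match the contributions of all but $O(t)$ columns. Those columns contain $O(t)$ walls and contribute $O(t)$ by (4).

**Lemma B.2.** *There is a family of $O(t)$-tame shapes, of total weight at least $W/\mathrm{poly}$, in which all walls of columns $1$ and $k$ lie within $O(t)$ rows of the highest wall.*

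*Proof.* We first show that $t$-tame shapes have weight at least $W/2$. Suppose $\Gamma$ is not $t$-tame, and choose $J$ to maximize $n(J)-\frac52|J|$. Maximality gives $n_x\le\frac52\operatorname{dist}(x,J)$ outside $J$. In particular, the columns adjacent to $J$, where they exist, are simple.

Replace the piece over $J$ by a diagonal staircase, and translate the part to its right vertically to fit. Call the result $\Gamma'$, and put $j=n(J)>t$. Since $2|J|\le4j/5$,

$$m(\sigma_\Gamma)\le\lambda^{1/2-j/20}m(\sigma_{\Gamma'}).$$

For $v$ in a retained part, the two configurations agree around $v$, after alignment, out to the nearest wall of either interface that is not in that part. Hence the change in $\sum\psi_v$ is at most a constant times (4), summed over $\Gamma$ and $\Gamma'$. This is $O(j)$.

Given $\Gamma'$, $J$ and $j$, the removed piece has at most $C^j$ possibilities. So the shapes that are not $t$-tame have weight at most

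$$Wk^2\lambda^{1/2}\sum_{j>t}(C\lambda^{-1/20})^j\le W/2.$$

Now let $\Gamma$ be $t$-tame, and let $h_1,\dots,h_p$ be the heights of the walls in its simple columns. Consecutive heights differ by $O(t)$. Cut at a simple column of height $(h_1+h_p)/2+O(t)$ and reflect the right part in the horizontal line at that height. The first and last heights now differ by $O(t)$.

Next, cut at the first, the highest and the last simple column, and interchange the two middle pieces. Both ends are then within $O(t)$ of the maximum. The combined map is at most $k^{O(1)}$-to-one, and the surgery rule applies. $\square$

### B.3 Moving an Interface

Sample a shape from this family with probability proportional to $w$. Its final position has its highest wall $C_1t+O(1)$ rows below row $b$, for a large constant $C_1$. Its initial position is $2\lceil(b+k)/2\rceil$ rows lower, and hence below row $-k$.

We raise it two rows at a time, passing from $\Gamma$ to $\Gamma+2e$ through hybrids indexed by $x=0,\dots,k$. Let $p$ be the last simple column $\le x$, and let $p'$ be the first simple column $\ge x+2$. If $p$ does not exist, the hybrid is $\Gamma$. If $p'$ does not exist, it is $\Gamma+2e$.

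Otherwise the hybrid follows $\Gamma+2e$ up to $p$ and $\Gamma$ from $p'$ on. In between, it follows a dual path of length $O(t)$ that turns at every step. A zigzag does this when the height difference is at most $p'-p$. For a larger difference, use a vertical square wave followed by a staircase.

We obtain random interfaces $\Gamma_0,\dots,\Gamma_L$ with $L=O(k^3)$. Consecutive ones agree outside a deterministic band of $O(t)$ columns. Each hybrid has at most poly many preimages. By the surgery rule and Lemma B.1,

$$\Pr[\Gamma_i=\Gamma]\le\mathrm{poly}\cdot\nu(E_\Gamma).$$

The mixtures $\rho_i=\mathbf E\,\nu(\cdot\mid E_{\Gamma_i})$ therefore have densities with respect to $\nu$ bounded by some $M\le\mathrm{poly}$.

Choose $r=C_2t$ with $C_2$ so large that $\eta=k^4\theta^r$ satisfies $LM\eta\le1/8$. We also require that the walls of $\Gamma_L$ in columns $1$ and $k$ lie above row $b-r$.

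Let $\mathcal G$ be the event that every $-$ cluster has diameter less than $r$ if it contains a vertex of either of the following kinds:

- a vertex in a row $\le b-5k$;
- a vertex of column $1$ or $k$ in a row $\le b-r$.

The configuration $\sigma_{\Gamma_L}$ is $+$ at all these vertices. Corollary A.3 gives $\rho_L(\mathcal G^c)\le\eta$.

**Lemma B.3.** *For some $T_1\le\mathrm{poly}$, the dynamics for $\nu$ started from $\rho_0$ is in $\mathcal G$ at time $T_1$ with probability at least $1/(4M)$.*

*Proof.* Let $f$ be its density at time $T_1$. Then $0\le f\le M$. The spectral theorem gives $\rho_0(f)\ge1$ and $\mathcal E(f)\le M^2/T_1$.

Widen the band for step $i$ by $r+2$ columns on each side, and call it $U$. By Corollary A.3, the marginals of $\rho_i$ and $\rho_{i+1}$ outside $U$ are within total variation distance $\eta$. Lemma A.1 now gives

$$|\rho_i(f)-\rho_{i+1}(f)|\le M\eta+2M\|f-\Pi_Uf\|\le M\eta+\mathrm{poly}/\sqrt{T_1}.$$

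For a suitable $T_1$ we obtain $\rho_L(f)\ge1/2$. Hence $\nu(f1_{\mathcal G})\ge\rho_L(f1_{\mathcal G})/M\ge1/(4M)$. $\square$

We return to the grid, placed in rows $1,\dots,k$. For a vertex set $I$, let $F_I(\sigma)$ consist of $I$, the $-$ clusters meeting $I$, and the neighbors of those clusters. Changing spins outside $F_I$ does not change $F_I$. Every vertex of $F_I$ with a neighbor outside it is $+$.

Let $K_I$ run the dynamics outside $F_I$ for time $T$. It is reversible for $\pi$, and the spectral theorem gives

$$\|f-K_If\|^2\le T\,\mathcal E(f). \tag{5}$$

**Lemma B.4.** *In each case below there is $T\le\mathrm{poly}$ such that, from any state, $K_I$ achieves the stated outcome with probability at least $1/\mathrm{poly}$.*

*(a) $I$ is the bottom row. Every $-$ cluster that avoids $I$ and meets a lateral side below the top $r$ rows has diameter less than $r$.*

*(b) $I$ consists of the top and bottom rows. Every $-$ cluster that avoids $I$ has diameter less than $r$.*

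*Proof.* Take $b=k$ in (a) and $b=k^2$ in (b). Let $X$ be the process defining $K_I$, with its spins replaced by $+$ on $F_I$ and extended by $+$ outside the grid. Consider any dynamics on the strip that is fixed to $-$ on rows $\ge b$. A vertex updated by both processes has the same neighbors in both. So if the strip process starts below $X$, common updates keep it below $X$.

First let $D$ be the set of vertices strictly between rows $a$ and $b$, and compare $X$ with the dynamics for $\pi_D^-$ started from all $-$. This process lies below its stationary copy. It lies above the dynamics for $\pi^-_{D\cap B(v,r)}$ started from all $-$, which is within $\theta^r$ of equilibrium after a time $T_0\le\mathrm{poly}$ by Lemma A.1.

By Corollary A.3, its law on the grid at time $T_0$ is within $2k^2\theta^r$ of $\pi_D^-$. Since $\Gamma_0$ lies below row $-k$, that law is also within $\eta$ of the marginal of $\rho_0$. We can thus construct $Y_0\sim\rho_0$ with $Y_0\le X_{T_0}$, except with probability $\eta$.

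Run the dynamics for $\nu$ from $Y_0$ with common updates. With probability at least $1/(4M)-\eta$, the state $X_{T_0+T_1}$ dominates a member of $\mathcal G$. The $-$ clusters that avoid $I$ are disjoint from $F_I$, so both claims follow. $\square$

### B.4 Even Grids

Let $k$ be even, and let $K_0$ be the orbit step. Half of the eight symmetries exchange the signs. If $\sigma$ has $-$ crossings in both directions, it has no $+$ crossing. So from any state, with probability at least $1/2$, $K_0$ produces a state that lacks a $-$ crossing in some direction.

Suppose that no $-$ cluster joins top and bottom. Call a cluster *short* if its diameter is less than $r$. The four *corner segments* are the first and last $r$ vertices of the lateral sides. Apply the following kernels, each of which succeeds with probability at least $1/\mathrm{poly}$.

1. Apply $K_I$ for the bottom row. The $-$ clusters meeting that row are unchanged, so the $-$ clusters meeting the top still avoid it.
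2. Apply $K_I$ for the top row. By the two uses of Lemma B.4(a), every $-$ cluster that meets a lateral side outside the corner segments is now short.
3. Resample the corner segments and their neighbors. With probability $\lambda^{-O(r)}$ this sets the segments and their odd neighbors to $+$ and changes nothing else.
4. Apply $K_I$ for the two lateral sides. By Lemma B.4(b), every $-$ cluster is now short.

Two more kernels erase the remaining dependence on the initial state. Let $I$ consist of the rows congruent to $1$ modulo $6r$, and $J$ of those congruent to $1+3r$.

5. Resample everything outside $F_I$.
6. Resample everything outside $J$.

If all $-$ clusters are short, $F_I$ avoids the $r$-neighborhood $D_0$ of $J$. After step 5, the law on $J$ is then within $k^2\theta^r$ of its law under $\pi^+_{D_0}$. After step 6, the laws from any two such states are within distance $1/2$.

Each of these kernels $K$ is reversible and satisfies $\|f-Kf\|^2\le\mathrm{poly}\cdot\mathcal E(f)$, by (5) or Lemma A.1.

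Let $K_1,\dots,K_{10}$ be steps 1–4, their versions for the other direction, and steps 5–6. Put

$$Q=K_0\prod_{i=1}^{10}\tfrac12(\mathrm{Id}+K_i).$$

Any two rows of $Q$ overlap in mass at least $\delta=1/\mathrm{poly}$. The same holds for $QQ^*$, so $\|Q^*f\|^2\le(1-\delta)\|f\|^2$ whenever $f$ has mean zero. If $f$ is also invariant, then $K_0f=f$, and telescoping gives

$$\tfrac\delta2\|f\|\le\|f-Q^*f\|\le\sum_{i=1}^{10}\|f-K_if\|\le\mathrm{poly}\cdot\sqrt{\mathcal E(f)}.$$

Part (a) follows from (1).

### B.5 Odd Grids

Call a state *regular* if every cluster of diameter at least $k/4$ meets all four sides. By Lemma A.2, the irregular states have mass at most $4k^2\theta^{k/4}$.

Let $\mathcal S^s$ be the set of states with an $s$-cluster of diameter at least $k/4$. No regular state lies in both sets. Lemma A.2 with $j=0$ gives $\pi(\mathcal S^+\cup\mathcal S^-)\ge1-4\theta$. We may thus assume that the regular part of $\mathcal S^+$ has mass at least $1/3$. For even $k$, symmetry gives the same bound for $\mathcal S^-$.

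For odd $k$, reflection preserves the signs. So at least half of this mass has no more particles in the top row than in the bottom row. For such a state, delete the top row and move everything up by one. As the new bottom row, use the old one shifted one step to the right.

This map loses at most one particle, is at most $2^k$-to-one, and has image in $\mathcal S^-$. Hence $\pi(\mathcal S^-)\ge2^{-k}/(6\lambda)$.

Let $A$ be the lighter of the regular parts of $\mathcal S^+$ and $\mathcal S^-$. Then $2^{-k}/(7\lambda)\le\pi(A)\le1/2$. One update leaves a piece of a crossing path with diameter at least $k/4$, so the chain can leave $A$ only by entering an irregular state. For odd $k$, the orbit step preserves $A$ and regularity. The conductance of $A$ is therefore at most $28\lambda k^22^k\lambda^{-k/400}$. The conductance bound [16] proves (b). $\square$

## C Proof of Theorem 4.1

Constants may now depend on $d$ and $\lambda$, and $\tilde O$ hides powers of $\ln k$. Put

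$$n=k^d,\quad \ell=k^{d(d+1)/(d^2+2d-1)},\quad \ell'=\ell^{2/(d+1)},\quad P=n/\ell,\quad r=\lceil\ln^2k\rceil.$$

These choices give

$$\beta:=k^{d-1-c_d}=\ell^{d-1}=P\ell'/\ell=n/(\ell')^d.$$

Suppose that $A$ is invariant, that $0<\pi(A)\le1/2$, and that $f=1_A$ satisfies

$$\mathcal E(f)\le e^{-K}\pi(A),\qquad K=\beta(\ln k)^{C_3}. \tag{6}$$

We derive a contradiction for a large constant $C_3$. Cheeger's inequality [16] for the chain on orbits, together with (1), then proves the theorem.

### C.1 Profiles

A wall component $\gamma$ is *small* if $N(\gamma)$ has diameter less than $r$, and *large* otherwise. A small component is an edge cut with one side, its *inside*, contained in the bounding box of $N(\gamma)$.

Flip the inside of every small component, once for each component. The resulting set of $+$ vertices is the *profile* $S(\sigma)$. Its edge boundary $\partial S(\sigma)$ is the union of the large components.

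A vertex $v$ is *impure* if $B(v,r)$ meets a large component, or if more than a tenth of this ball lies inside small components. A state is *clean* if it has at most $(6r+1)^d\lceil P\rceil$ impure vertices.

**Lemma C.1.** *The unclean states have mass at most $e^{-P\ln k}$. With probability $1-o(1)$ there is no large component.*

*Proof.* The measure $\pi$ is reflection positive in hyperplanes of vertices. The chessboard estimate [9, 10] bounds the probability that $j$ given unit cubes each contain a wall by the $(j/n)$th power of the probability that all unit cubes do. A cube with a wall has fewer than $2^{d-1}$ particles, so this bound is at most $(2\lambda^{-2^{-d}})^j$.

Thus any $j$ given edges are all walls with probability at most $\kappa^j$, where $\kappa\to0$ as $\lambda\to\infty$. A union bound over connected sets gives the second claim.

For a connected edge set put $x_\gamma=\min\{|\gamma|,|\gamma|^d/r^{d-1}\}$. If $v$ is impure, the wall components of the box $B(v,3r)$ satisfy $\sum x_\gamma\ge cr$, with $c$ depending only on $d$. For $j$ disjoint boxes, expanding the product over their components gives

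$$\mathbf E\,e^{\sum x_\gamma}\le\exp\Big(\sum_\gamma\kappa^{|\gamma|}(e^{x_\gamma}-1)\Big)\le e^{C_d\kappa rj},$$

where the middle sum is over all connected edge sets in those boxes.

For large $\lambda$, the probability that some $j$ disjoint boxes have impure centers is therefore at most $n^je^{-crj/2}$. An unclean state has $j=\lceil P\rceil$ such boxes. $\square$

If $v$ is pure in each of $\sigma$, $\sigma'$ and $\sigma\wedge\sigma'$, then all three profiles are constant on $B(v,r)$. Some vertex of this ball agrees with its profile in all three states. Consequently, for three clean states,

$$\big|S(\sigma\wedge\sigma')\,\triangle\,(S(\sigma)\cap S(\sigma'))\big|=\tilde O(P). \tag{7}$$

The same holds for $\vee$ and $\cup$.

### C.2 Nearby Profiles

**Lemma C.2.** *Let $P\ell'\le D^*=\tilde O(P\ell')$, and let $C_3$ be large enough. There is an invariant set $\mathcal X$, containing all unclean states, with $\pi(\mathcal X)\le e^{-K/2}\pi(A)$ and the following property. If $\sigma,\sigma'\notin\mathcal X$ and $|S(\sigma)\triangle S(\sigma')|\le D^*$, then $f(\sigma)=f(\sigma')$.*

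*Proof.* Let $H$ be a union of coordinate hyperplanes, spaced between $\ell$ and $2\ell$ apart in each direction. Then $|H|\le dP$.

*Nearby states.* Consider the sets $U$ formed from the complement of a translate of $H$ by adding at most $4dD^*/\ell$ vertices. There are $e^{\tilde O(\beta)}$ of them, and Lemma A.1 applies to each with $h=\tilde O(\beta)$. So $g=\max_U|f-\Pi_Uf|$ satisfies

$$\|g\|^2\le e^{\tilde O(\beta)-K}\pi(A).$$

By averaging over translates, every set of at most $4D^*$ vertices lies in some $U$. Hence $f$ agrees on any two states at Hamming distance at most $4D^*$ that both have $g<1/2$.

We also have $\|f-\Pi_{H^c}f\|^2<\pi(A)/2$. So $A$ has conditional probability above $1/2$ given some configuration on $H$. Each such configuration has probability at least $e^{-O(P)}$, and thus $\pi(A)\ge e^{-O(P)}$.

*Resampling within the phases.* Call a wall component *frozen* if it is large, or if it has an edge in a plaquette meeting $H$. Let $F$ consist of the vertices of the plaquettes meeting $H$, and of $N(\gamma)$ for all frozen $\gamma$. Let $\Pi$ be conditional expectation given $F$, the frozen components, and the spins on $F$. These data determine the spins on $H$, so

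$$\|f-\Pi f\|\le\|f-\Pi_{H^c}f\|\le\|g\|.$$

The set $F$ avoids the inside of every unfrozen component. This is because it is a union of connected sets of diameter at least $r$ that cross no unfrozen wall. Flipping away the unfrozen components therefore gives a configuration $\omega$ that agrees with $\sigma$ on $F$ and has only the frozen walls.

Let $D^\pm$ be the two sign classes of $\omega$ outside $F$. Then $\Pi(\sigma,\cdot)$ is $\pi^+_{D^+}\otimes\pi^-_{D^-}$, conditioned on creating no large component. The components of $D^\pm$ lie in cells of $H$. By the Peierls estimate in $\mathbb Z^d$, the conditioning has probability $1-o(1/n)$.

Take independent reference samples $\xi^\pm\sim\pi^\pm_{H^c}$. By Corollary A.3(b) in $\mathbb Z^d$, a sample from $\Pi(\sigma,\cdot)$ can be coupled to agree with $\xi^+$ on $S(\sigma)$ and with $\xi^-$ elsewhere. The exceptions are the vertices within $2r$ of $F$, and $o(1)$ others in expectation. For clean $\sigma$ this is $\tilde O(P)$ vertices.

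Now let $\sigma,\sigma'$ be clean, with profiles at distance at most $D^*$. Couple their resamplings through the same $\xi^\pm$. The expected Hamming distance is at most $2D^*$, so the distance is at most $4D^*$ with probability at least $1/2$.

*The exceptional set.* Let $\mathcal X$ be the union of the orbits of all states that satisfy one of the following:

- the state is unclean;
- $|f-\Pi f|\ge1/10$;
- $\Pi1_{\{g\ge1/2\}}\ge1/10$.

The group has $O(n)$ elements and $K=o(P)$. Markov's inequality, Lemma C.1 and $\pi(A)\ge e^{-O(P)}$ give the bound on $\pi(\mathcal X)$.

Suppose $\sigma,\sigma'\notin\mathcal X$. With probability at least $1/2-4/10$, their resamplings are within distance $4D^*$, both have $g<1/2$, and both preserve the value of $f$. Hence $f(\sigma)=f(\sigma')$. $\square$

### C.3 Intersecting Translates

Define

$$\mathcal N(S,D)=\{\sigma\notin\mathcal X:|S(\sigma)\triangle S|\le D\}.$$

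The *relative mass* of a set is its probability divided by $\pi(A)$.

A clean profile has $\tilde O(P)$ boundary edges. Partition the torus into boxes with sides between $\ell'$ and $2\ell'$, and round the profile by majority in each box. By the edge isoperimetric inequality for boxes [8], this changes $\tilde O(P\ell')$ vertices. There are at most $2^\beta$ possible roundings.

Fix $D_0=\tilde O(P\ell')$ to be at least $P\ell'$ and at least twice the rounding error. Put $q=\lceil2\log_2\ln k\rceil$ and $D_i=3^iD_0$. Apply Lemma C.2 with $D^*=D_{q+2}$.

By pigeonholing, there is a clean profile $S_0$ such that $\mathcal N(S_0,D_0)\subseteq A$ has relative mass $w_0\ge2^{-\beta-1}$. Since $A$ is invariant under a unit translation, which exchanges the signs, we may assume $|S_0|\le n/2$.

We construct sets $S_i$ for $i\le q$ such that

$$|\partial S_i|\le2^i|\partial S_0|,\qquad \mathcal N(S_i,D_i)\subseteq A,$$

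and such that the relative masses $w_i$ of these neighborhoods satisfy $w_{i+1}\ge w_i^2/4$. All $w_i$ are then at least $e^{-O(\beta\ln k)}$. For large $C_3$, the relative mass $x$ of $\mathcal X$ therefore satisfies $x\le w_i^2/4$.

Given $S_i$ and a class-preserving translation $z$, let $u_z$ and $v_z$ be the relative masses of

$$\mathcal N(S_i\cap(S_i+z),D_{i+1})\qquad\text{and}\qquad\mathcal N(S_i\cup(S_i+z),D_{i+1}).$$

Apply (2) to $\mathcal N(S_i,D_i)$ and its translate by $z$. With (7), this gives

$$(u_z+x)(v_z+x)\ge w_i^2. \tag{8}$$

We claim that for every $z$, both neighborhoods lie in $A$ and have relative mass at least $w_i^2/4$. This holds at $z=0$ by Lemma C.2.

Move $z$ by a sum of two unit vectors. The intersection and the union each change by at most $2|\partial S_i|\le D_i$ vertices. By Lemma C.2, both new neighborhoods lie in $A$, since the previous ones were nonempty subsets of $A$. Hence $u_z,v_z\le1$. Now (8) gives $u_z,v_z\ge w_i^2/2-x\ge w_i^2/4$. These moves reach every class-preserving translation, which proves the claim.

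Let $p_i$ be the larger of the densities of $S_i$ in the two vertex classes. Averaging over $z$ gives a set $S_{i+1}=S_i\cap(S_i+z)$ of overall density at most $p_i^2$. The torus has a perfect matching, so the numbers of even and odd vertices in any set differ by at most the size of its edge boundary. Thus

$$p_0\le\tfrac12+o(1),\qquad p_{i+1}\le p_i^2+\tilde O(1/\ell).$$

After $q$ rounds, $|S_q|=\tilde O(P)\le D_q$.

Lemma C.2 now shows that $A$ contains every state outside $\mathcal X$ whose profile is empty. By invariance, it also contains every such state whose profile is the whole torus. Lemma C.1 gives $\pi(A)=1-o(1)$, contradicting $\pi(A)\le1/2$. $\square$
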